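# THE EXACT THRESHOLD OF THE PROXIMAL POINT METHOD FOR CONVEX-GRAPH MAPPINGS AND THEIR SMOOTH PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $g_n(x_{n+1}-x_n)+T(x_{n+1})\ni 0$, where $T$ is a set-valued mapping between Banach spaces, metrically regular at a solution $\bar x$ with modulus $\kappa>0$, and the $g_n$ are arbitrary $\lambda$-Lipschitz functions vanishing at the origin. Aragón Artacho, Dontchev and Geoffroy showed that if $\kappa\lambda<1/2$, then every point near $\bar x$ starts a sequence converging linearly to $\bar x$. We determine the exact threshold on $\lambda$ for uniform R-linear convergence when $T$ is the sum of a strictly differentiable function and a mapping with closed convex graph. The threshold is given by an adjoint recursion, and it can take any value between $1/(2\kappa)$ and $1/\kappa$. For inequality systems with respect to a self-dual cone in a Hilbert space, including second-order cone and semidefinite constraints, it equals $1/\kappa$, twice the known bound. In finite dimensions we characterize the mappings of our class for which $1/(2\kappa)$ is exact, and we find the sharp constant for circular cones.

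**Résumé.** Nous déterminons le seuil exact des constantes de Lipschitz assurant la convergence R-linéaire uniforme de la méthode proximale généralisée, lorsque l'application, métriquement régulière de module $\kappa>0$, est la somme d'une fonction strictement différentiable et d'une multiapplication à graphe convexe fermé. Ce seuil est donné par une récurrence adjointe. Pour les inégalités définies par un cône autodual d'un espace de Hilbert, il vaut $1/\kappa$, soit le double de la borne connue.

## 1. INTRODUCTION

Let $T:X\rightrightarrows Y$ be a set-valued mapping between Banach spaces and let $\bar x$ solve the inclusion $T(x)\ni0$. Given functions $g_n:X\to Y$ with $g_n(0)=0$, we consider the iteration

$$g_n(x_{n+1}-x_n)+T(x_{n+1})\ni0\quad\text{for } n=0,1,2,\dots \tag{1.1}$$

The choice $Y=X$, $g_n(u)=\lambda_nu$ gives the proximal point method of Martinet [13] and Rockafellar [17]. The general scheme is due to Aragón Artacho, Dontchev and Geoffroy [1]. Suppose that $T$ has locally closed graph and is metrically regular at $\bar x$ for $0$ with modulus $\kappa$, and that the $g_n$ are $\lambda$-Lipschitz on a common neighborhood of the origin. Theorem 3.1 of [1] states that, if $\kappa\lambda<1/2$, then every point near $\bar x$ starts a sequence (1.1) which converges linearly to $\bar x$.

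The example $T(x)=-x$, $g_n(u)=\lambda u$ shows that no larger constant serves all mappings. We ask how large $\lambda$ may be for a *given* mapping, and call the answer the threshold $\operatorname{thr}T(\bar x)$; see Definition 2.2.

We find the threshold when $T=f+F$, where $f$ is strictly differentiable at $\bar x$ and $F$ has closed convex graph. In finite dimensions it is the least $\lambda$ for which the recursion

$$p_n-p_{n+1}\in D^*T(y_n^*),\qquad \|p_n\|\le\lambda\|y_n^*\|\quad\text{for } n=0,1,2,\dots \tag{1.2}$$

has a bounded solution with $p_0\neq0$. Here $D^*T$ is the coderivative at $(\bar x,0)$. In Banach spaces the same formula holds with approximate solutions of arbitrary finite length. Below the threshold, all nonlinear $g_n$ admit convergent sequences. Above it, linear functions of rank at most one already destroy uniform convergence.

The formula can be evaluated. For a system $f(x)+K\ni0$ with $K$ a self-dual cone in a Hilbert space, the threshold is exactly $1/\kappa$. In finite dimensions, with $K$ a circular cone of half-angle $0<\beta\le\pi/4$ in a Euclidean space, the sharp constant that replaces $1/2$ is

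$$A(\beta)=\tfrac12\big(\sin^{2/3}\beta+\cos^{2/3}\beta\big)^{3/2}. \tag{1.3}$$

These gains cannot be obtained by reducing $\|x_n-\bar x\|$ at each step, as is done in [1]. For $T(x)=x+\mathbb R_+$, $\bar x=0$, $g_0(u)=\lambda|u|$ and $x_0>0$, every possible step has $|x_1|\ge\lambda x_0/(1-\lambda)$. This exceeds $x_0$ when $1/2<\lambda<1$, although the threshold is $1$. We therefore work with R-linear convergence and construct many steps at once. As in [1], the conclusion is that a convergent sequence exists. We do not determine the threshold for special choices of $g_n$, such as $g_n(u)=\lambda u$.

The result of [1] has been extended to inexact and parametric versions of the method by Aragón Artacho and Geoffroy [3] and Aragón Artacho and Gaydu [2], and to a Gauss-type version by Rashid, Wang and Li [16]. Other work combines regularity with monotonicity or a relaxation of it; see Pennanen [15], Leventhal [11] and Luke and Tam [12], and also Evens et al. [7] for tight conditions under a weak Minty assumption. These papers treat classes of mappings, and we know of no earlier formula for the threshold of an individual one.

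Our theorem is modeled on the radius theorem of Dontchev, Lewis and Rockafellar [5] (see also Gfrerer and Kruger [8]), from which we take the use of rank-one perturbations. Adjoint trajectories as obstructions come from the control theory of convex processes [4, 19]. Ekeland's principle is the standard route to dual regularity criteria [9].

Section 2 contains background material and an estimate for the adjoint recursion. The main Theorem 3.1 is stated and proved in Section 3, where we also obtain a lower bound for nonconvex graphs in finite dimensions. Section 4 computes the threshold for constraint systems.

## 2. METRIC REGULARITY AND ADJOINT CHAINS

We write $\mathcal B_a$ for the closed ball of radius $a$ about the origin. Products of spaces carry the maximum norm.

**Definition 2.1.** A mapping $T$ with $0\in T(\bar x)$ is metrically regular at $\bar x$ for $0$ if, for some $k>0$,
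$$d(x,T^{-1}(y))\le k\,d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,0).$$
The infimum of such $k$ is the modulus $\operatorname{reg}T(\bar x|0)$.

**Definition 2.2.** A number $\lambda>0$ is *admissible* if for every neighborhood $U$ of $0\in X$ there exist a neighborhood $O$ of $\bar x$, $C\ge1$ and $\theta\in(0,1)$ with the following property. For all functions $g_n$ that vanish at $0$ and are $\lambda$-Lipschitz on $U$, and for every $x_0\in O$, some sequence satisfying (1.1) obeys
$$\|x_n-\bar x\|\le C\theta^n\|x_0-\bar x\|\quad\text{for all } n.$$
The *threshold* $\operatorname{thr}T(\bar x)$ is the supremum of the admissible numbers.

The proof in [1] gives $\operatorname{thr}T(\bar x)\ge1/(2\operatorname{reg}T(\bar x|0))$. Our basic assumption is the following.

**(A)** $T=f+F$, where $f:X\to Y$ is strictly differentiable at $\bar x$ and $F$ has closed convex graph. Moreover, $0\in T(\bar x)$ and $\kappa:=\operatorname{reg}T(\bar x|0)\in(0,\infty)$.

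Assume (A) in the rest of this section. In all proofs we take $\bar x=0$. Write $T=L+r$, where
$$L(x)=f(0)+f'(0)x+F(x),\qquad r(x)=f(x)-f(0)-f'(0)x.$$
The Lipschitz constant of $r$ on $\mathcal B_a$ tends to zero with $a$, so the extended Lyusternik–Graves theorem [1, Theorem 2.2] gives $\operatorname{reg}L(0|0)=\kappa$. The set $G=\operatorname{gph}L$ is closed and convex and contains the origin. For $x^*\in X^*$ and $y^*\in Y^*$, put

$$\Delta(x^*,y^*)=\sup\{\langle x^*,x\rangle-\langle y^*,y\rangle \mid (x,y)\in G,\ \|(x,y)\|\le1\}.$$

This function is nonnegative, sublinear, and $1$-Lipschitz in each variable. By convexity, $\Delta(x^*,y^*)=0$ means that $\langle x^*,x\rangle\le\langle y^*,y\rangle$ on all of $G$. In that case we write $x^*\in D^*T(y^*)$. The graph of this coderivative is a closed convex cone.

We use the following formula from [10].

**Theorem 2.3.** (Ioffe–Sekiguchi) *Let $L$ have a closed convex graph $G\ni(0,0)$ with support function $s_G$. Then*
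$$\frac1{\operatorname{reg}L(0|0)}=\lim_{t\downarrow0}\ \inf\big\{\|x^*\|+t^{-1}s_G(x^*,-y^*)\ \big|\ x^*\in X^*,\ \|y^*\|=1\big\}.$$

**Lemma 2.4.** (i) *For every $\kappa'>\kappa$ there is $c>0$ such that*
$$\|y^*\|\le\kappa'\|x^*\|+c\,\Delta(x^*,y^*)\quad\text{for all } x^*,y^*. \tag{2.1}$$

(ii) *For all $\lambda>1/\kappa$ and $\varepsilon>0$ there are $x^*,y^*$ with $\|x^*\|=1\le\lambda\|y^*\|$ and $\Delta(x^*,y^*)\le\varepsilon$.*

*Proof.* Take $\delta>0$ so small that $\max\{1,\kappa'\}\delta\le1$ and every $y\in\mathcal B_\delta$ belongs to $L(x)$ for some $x\in\mathcal B_{\kappa'\delta}$. Then $\Delta(x^*,y^*)\ge\delta(\|y^*\|-\kappa'\|x^*\|)$, which is (i).

For small $t$, Theorem 2.3 provides $x^*,y^*$ with $\|y^*\|=1$, $\|x^*\|\le\lambda$ and $\Delta(x^*,y^*)\le\lambda t$. By (i), $\|x^*\|$ stays away from zero as $t\to0$. Dividing by $\|x^*\|$ gives (ii). $\square$

In particular, $\|y^*\|\le\kappa\|x^*\|$ whenever $x^*\in D^*T(y^*)$.

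**Definition 2.5.** A *$(\lambda,\varepsilon)$-chain of length $N$* consists of $p_0,\dots,p_N\in X^*$ and $y_0^*,\dots,y_{N-1}^*\in Y^*$ such that
$$\Delta(p_n-p_{n+1},y_n^*)\le\varepsilon,\qquad\|p_n\|\le\lambda\|y_n^*\|\quad\text{for }0\le n<N.$$
A number $\lambda>0$ is *critical* if, for every $N$ and every $\varepsilon>0$, there is such a chain with $\|p_0\|\ge1/2$ and $\max_n\|p_n\|\le1$. We denote by $\sigma$ the infimum of the critical numbers.

**Lemma 2.6.** *One has $1/(2\kappa)\le\sigma\le1/\kappa$. If $0<\lambda<\sigma$, then there exist $N$, $\varepsilon>0$ and $M>0$ such that every $(\lambda,\varepsilon)$-chain of length $N$ with $\|p_N\|\le1$ satisfies*
$$\|p_0\|\le\frac18,\qquad\sum_{n<N}\|y_n^*\|^2\le\frac{M^2}4. \tag{2.2}$$

*Proof.* The pair in Lemma 2.4(ii), followed by zeros, is a chain. Hence $\sigma\le1/\kappa$.

Let $\lambda\kappa<1$ and choose $\kappa'>\kappa$ with $\lambda\kappa'<1$. By (2.1), every $(\lambda,\varepsilon)$-chain satisfies
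$$\|p_n\|\le\gamma\|p_{n+1}\|+c'\varepsilon,\qquad\text{where }\ \gamma=\frac{\lambda\kappa'}{1-\lambda\kappa'},\quad c'=\frac{\lambda c}{1-\lambda\kappa'}. \tag{2.3}$$
If $\lambda\kappa<1/2$, we can arrange that $\gamma<1$. Then $\|p_N\|\le 1$ implies $\|p_0\|\le\gamma^N+c'\varepsilon/(1-\gamma)$, so $\lambda$ is not critical.

Now let $\lambda<\sigma$. There are $N_0$ and $\varepsilon_0\le1$ such that $\|p_0\|<1/2$ for every $(\lambda,\varepsilon_0)$-chain of length $N_0$ with $\max_n\|p_n\|\le1$. Put $B=\max\{1,\gamma+c'\}^{N_0}$ and choose $k$ with $2^{-k}B\le1/8$. Let $N=kN_0$ and $\varepsilon=\varepsilon_0/4$.

Consider a $(\lambda,\varepsilon)$-chain of length $N$ with $\|p_N\|\le1$, and set
$$m_j=\max\{\|p_n\|\mid n\le N-jN_0\}.$$
Suppose $n\le N-(j+1)N_0$. The piece of the chain from $p_n$ to $p_{n+N_0}$, divided by $\max\{m_j,1/4\}$, is a $(\lambda,\varepsilon_0)$-chain whose $p$-terms have norm at most $1$. Therefore
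$$m_{j+1}\le\tfrac12\max\{m_j,1/4\}.$$
By (2.3), $\|p_n\|\le B$ for $n\ge N-N_0$. Thus $m_0\le\max\{B,m_1\}$, which forces $m_0\le B$. By induction, $\|p_0\|=m_k\le1/8$. Finally, (2.1) gives $\|y_n^*\|\le2\kappa'B+c$, so we may take $M=2\sqrt N(2\kappa'B+c)$. $\square$

We also need Ekeland's principle [6] in the following form.

**Lemma 2.7.** (Ekeland) *Let $\Psi\ge0$ be continuous on a complete metric space $(Z,d)$, let $z^0\in Z$ and let $\eta>0$. Then there is $\hat z\in Z$ which minimizes $\Psi+\eta\,d(\cdot,\hat z)$ and satisfies $\Psi(\hat z)+\eta\,d(\hat z,z^0)\le\Psi(z^0)$.*

## 3. THE THRESHOLD OF THE PROXIMAL POINT ALGORITHM

Our main result identifies the threshold with the dual quantity $\sigma$.

**Theorem 3.1.** *Let $X$ and $Y$ be Banach spaces and let $T$ satisfy* (A). *Then*
$$\operatorname{thr}T(\bar x)=\sigma.$$
*The threshold is unchanged if Definition 2.2 is restricted to linear functions $g_n$ of rank at most one.*

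*Proof.* We first show that every positive $\lambda<\sigma$ is admissible. Take $N,\varepsilon,M$ from Lemma 2.6, and let $U$ be given. Choose $\eta\in(0,1/8]$ and then $a\in(0,1]$ so that $\mathcal B_{2a}\subset U$, the function $r$ is $\eta$-Lipschitz on $\mathcal B_a$, and
$$2\eta(M+1)+a(2\lambda M+M+1)\le\varepsilon. \tag{3.1}$$
Let $O=\{x\mid\|x\|<2\eta a\}$. Fix $x_0\in O$ and functions $g_n$ as in Definition 2.2.

Let $Z$ be the set of all $z=(z_0,\dots,z_N,y_0,\dots,y_{N-1})$ with $\|z\|\le a$ and $(z_{n+1},y_n)\in G$ for $0\le n<N$. On this complete metric space, define
$$\rho_n(z)=y_n+r(z_{n+1})+g_n(z_{n+1}-z_n),$$
$$R(z)=\Big(\tfrac14\|z_0-x_0\|^2+M^2\sum_{n<N}\|\rho_n(z)\|^2\Big)^{1/2},\qquad\Psi(z)=R(z)+\|z_N\|.$$
We have $\Psi(0)=\|x_0\|/2$. By Lemma 2.7, some $\hat z\in Z$ minimizes $\Psi+\eta\|\cdot-\hat z\|$ and satisfies
$$R(\hat z)+\|\hat z_N\|+\eta\|\hat z\|\le\|x_0\|/2. \tag{3.2}$$
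In particular, $\|\hat z\|<a$.

We claim that $R(\hat z)=0$. Suppose instead that $\hat R:=R(\hat z)>0$. For $h=(h_0,\dots,h_N,k_0,\dots,k_{N-1})$, put
$$\varphi_n(h)=\|\rho_n(\hat z)+k_n\|+\lambda\|h_{n+1}-h_n\|+\eta\|h_{n+1}\|,$$
$$\Xi(h)=\Big(\tfrac14\|\hat z_0+h_0-x_0\|^2+M^2\sum_{n<N}\varphi_n(h)^2\Big)^{1/2}+\|\hat z_N+h_N\|+\eta\|h\|.$$
The function $\Xi$ is convex and continuous. If $\hat z+h\in Z$, then $\|\rho_n(\hat z+h)\|\le\varphi_n(h)$, and hence
$$\Xi(h)\ge\Psi(\hat z+h)+\eta\|h\|\ge\Psi(\hat z)=\Xi(0).$$
Thus $0$ is a local minimizer of $\Xi$ on the convex set
$$H=\{h\mid(\hat z_{n+1}+h_{n+1},\hat y_n+k_n)\in G\text{ for }0\le n<N\}.$$
Consequently, some subgradient $\ell\in\partial\Xi(0)$ is nonnegative on $H$.

Since $\hat R>0$, the outer Euclidean norm in $\Xi$ is differentiable at the relevant point. The sum and chain rules of convex analysis give
$$\ell(h)=\langle q,h_0\rangle+\sum_{n<N}\big(\langle y_n^*,k_n\rangle-\langle p_n,h_{n+1}-h_n\rangle+\langle\xi_n,h_{n+1}\rangle\big)+\langle p_N,h_N\rangle+\omega(h),$$
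where $\|p_N\|\le1$, $\|\omega\|\le\eta$, and, for $n<N$,
$$\|q\|=\frac{\|\hat z_0-x_0\|}{4\hat R},\quad\|y_n^*\|=\frac{M^2\|\rho_n(\hat z)\|}{\hat R},\quad\|p_n\|\le\lambda\|y_n^*\|,\quad\|\xi_n\|\le\eta\|y_n^*\|.$$
The two equalities hold because a subgradient of the norm at a nonzero point has norm one. They imply
$$4\|q\|^2+M^{-2}\sum_{n<N}\|y_n^*\|^2=1. \tag{3.3}$$
In particular, $\|y_n^*\|\le M$ and $\|p_n-p_{n+1}\|\le2\lambda M+1$.

Varying only $h_0$, which is unconstrained, we get $\|q+p_0\|\le\eta$. Varying only the pair $(h_{n+1},k_n)$, we get, for all $(x,y)\in G$,
$$\langle p_n-p_{n+1},x-\hat z_{n+1}\rangle-\langle y_n^*,y-\hat y_n\rangle\le\eta(M+1)\,\|(x-\hat z_{n+1},y-\hat y_n)\|. \tag{3.4}$$
Together with (3.1), this yields $\Delta(p_n-p_{n+1},y_n^*)\le\varepsilon$. We have obtained a $(\lambda,\varepsilon)$-chain with $\|p_N\|\le1$, so (2.2) applies. Then $\|q\|\le1/4$, and the left side of (3.3) is at most $1/2$. This contradiction proves the claim.

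Since $R(\hat z)=0$, we have $\hat z_0=x_0$ and
$$-g_n(\hat z_{n+1}-\hat z_n)=\hat y_n+r(\hat z_{n+1})\in T(\hat z_{n+1}).$$
So the points $x_n=\hat z_n$ make $N$ steps of (1.1). By (3.2),
$$\|x_N\|\le\|x_0\|/2,\qquad\|x_n\|\le\|x_0\|/(2\eta)\quad\text{for } n\le N.$$
Repeat the construction from $x_N\in O$ with $g_N,\dots,g_{2N-1}$, and so on. The resulting sequence satisfies $\|x_n\|\le\eta^{-1}2^{-n/N}\|x_0\|$ for all $n$. Hence $\lambda$ is admissible.

Conversely, let $\lambda$ be critical and let $\lambda'>\lambda$. Suppose that $\lambda'$ is admissible for linear functions of rank at most one, with $U=X$ and with data $O,C,\theta$. Fix $\kappa'>\kappa$ and put $b=2\kappa'+c$, with $c$ from (2.1). Choose $N$ with $C\theta^N\le1/12$. Then choose $t\in(0,1)$ so small that $\mathcal B_t\subset O$ and
$$Ct\le1,\qquad2\lambda'Ct+\sup_{\mathcal B_{Ct}}\|r\|\le1,\qquad Nb\sup_{\mathcal B_{Ct}}\|r\|\le t/12.$$

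Let $\varepsilon=t/(12N)$. Take a $(\lambda,\varepsilon)$-chain of length $N$ with $\|p_0\|\ge1/2$ and $\max_n\|p_n\|\le1$. By (2.1), $\|y_n^*\|\le b$. For $n<N$ with $y_n^*\ne0$, pick $e_n\in Y$ with $\langle y_n^*,e_n\rangle=1$ and $\|e_n\|\le\lambda'/(\lambda\|y_n^*\|)$, and set
$$g_n(u)=-\langle p_n,u\rangle e_n. \tag{3.5}$$
For all other $n$, set $g_n=0$. Then $\|g_n\|\le\lambda'$. Also $\langle y_n^*,-g_n(u)\rangle=\langle p_n,u\rangle$ for all $n<N$, because $y_n^*=0$ implies $p_n=0$.

Choose $x_0$ with $\|x_0\|=t$ and $\langle p_0,x_0\rangle\ge t/3$, and let $x_n$ be the sequence provided by admissibility. The pair
$$\big(x_{n+1},\,-g_n(x_{n+1}-x_n)-r(x_{n+1})\big)$$
belongs to $G$ and has norm at most $1$. Substituting it into $\Delta(p_n-p_{n+1},y_n^*)\le\varepsilon$ gives
$$\langle p_n,x_n\rangle\le\langle p_{n+1},x_{n+1}\rangle+\varepsilon+b\|r(x_{n+1})\|. \tag{3.6}$$
Summing over $n<N$, we obtain $t/3\le C\theta^Nt+t/12+t/12\le t/4$, which is false. Thus no $\lambda'>\sigma$ is admissible, even for the restricted class. $\square$

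In finite dimensions the tolerance $\varepsilon$ can be removed. If the graph of $T$ itself is convex, convergence then fails in a strong sense.

**Corollary 3.2.** *Let $X$ and $Y$ be finite-dimensional and let $T$ satisfy* (A). *Then $\operatorname{thr}T(\bar x)$ is the least $\lambda$ for which* (1.2) *has a bounded solution with $p_0\ne0$.*

*If in addition $f$ is affine, there are linear functions $g_n$ of rank at most one and of norm at most $\operatorname{thr}T(\bar x)$, and an open half-space with $\bar x$ on its boundary, such that no sequence* (1.1) *starting in this half-space has $\bar x$ as a cluster point.*

*Proof.* A bounded solution of (1.2) with $p_0\neq0$ can be scaled and shifted so that $\sup_n\|p_n\|=1$ and $\|p_0\|\ge1/2$. Its $\lambda$ is therefore critical.

Conversely, take critical numbers $\lambda_j\to\sigma$ and corresponding $(\lambda_j,1/j)$-chains of length $j$. Their terms $y_n^*$ are uniformly bounded by (2.1). A diagonal subsequence converges to a bounded solution of (1.2) with $\lambda=\sigma$ and $\|p_0\|\ge1/2$.

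For this solution, define $g_n$ by (3.5) with $\|e_n\|=1/\|y_n^*\|$, and let $g_n=0$ if $y_n^*=0$. If $f$ is affine, then $r=0$, and the inequality defining $D^*T$ holds on the whole graph of $T$. The computation leading to (3.6) shows that $\langle p_n,x_n\rangle$ is nondecreasing along every sequence (1.1). Hence $\|x_n\|\ge\langle p_0,x_0\rangle$ for all $n$. $\square$

One half of the formula holds without convexity.

**Proposition 3.3.** *Let $X$ and $Y$ be finite-dimensional. Let $T$ have locally closed graph at $(\bar x,0)$ and modulus $\kappa=\operatorname{reg}T(\bar x|0)\in(0,\infty)$, and let $D^*T$ be its limiting coderivative at that point. If* (1.2) *has no bounded solution with $p_0\neq0$, then $\operatorname{thr}T(\bar x)\ge\lambda$.*

*Proof.* Put $G=\operatorname{gph}T$ and $r=0$. Let $\Delta(x^*,y^*)$ now be the distance from $(x^*,-y^*)$ to the limiting normal cone $N_G(0,0)$. The coderivative criterion [14, Theorem 4.18] states that
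$$\kappa=\max\{\|y^*\|\mid x^*\in D^*T(y^*),\ \|x^*\|\le1\}.$$
This gives Lemma 2.4. Lemma 2.6 and the compactness argument in Corollary 3.2 use only that lemma, and the continuity and positive homogeneity of $\Delta$. In particular, our hypothesis implies $\lambda<\sigma$.

Now repeat the first part of the proof of Theorem 3.1. The point $0$ is again a local minimizer of $\Xi$ on $H$, so $-\ell\in N_H(0)$ for some $\ell\in\partial\Xi(0)$ [18, Theorem 8.15]. In place of (3.4), we find that $(p_n-p_{n+1},-y_n^*)$ lies within a constant multiple of $\eta(M+1)$ of $N_G(\hat z_{n+1},\hat y_n)$. These vectors are bounded independently of $a$ and $\eta$, and $N_G$ is outer semicontinuous. Hence $\Delta(p_n-p_{n+1},y_n^*)\le\varepsilon$ once $a$ and $\eta$ are small. The rest of the proof is unchanged. $\square$

This lower bound need not be exact. For $T(x)=\min\{x,2x\}$ on $\mathbb R$, the sequence $p_n=(-1)^n$, $y_n^*=2p_n$ solves (1.2) with $\lambda=1/2$. However, the steps exist for all $\lambda<1$, and $T^{-1}([-t,t])$ has length $3t/2$. For $\lambda<2/3$, it follows that $|T(x_{n+1})|\le\frac32\lambda|T(x_n)|$ for $n\ge1$. So the threshold is at least $2/3$.

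## 4. SYSTEMS OF INEQUALITIES

For a convex cone $K\subset Y$, let $K^+$ be the set of functionals that are nonnegative on $K$. We consider mappings satisfying (A) and
$$F(x)+K\subset F(x)\quad\text{for all } x. \tag{4.1}$$
The main examples are $T(x)=f(x)+K$ with $K$ closed, and systems of nonsmooth convex inequalities. Under (4.1), the graph $G$ contains $\{0\}\times K$. Hence, by the Hahn–Banach theorem,
$$\Delta(x^*,y^*)\ge\sup_{k\in K\cap\mathcal B_1}\langle-y^*,k\rangle=d(y^*,K^+). \tag{4.2}$$

**Theorem 4.1.** *Let $X$ and $Y$ be Banach spaces and let $T$ satisfy* (A) *and* (4.1). *Suppose that*

(i) *$\|v\|\le\|v+w\|$ for all $v,w\in K^+$;*

(ii) *there are $s\in[1,\infty)$ and $C_0$ such that $\sum_i\|v_i\|^s\le C_0\|\sum_iv_i\|^s$ for every finite family in $K^+$.*

*Then $\operatorname{thr}T(\bar x)=1/\kappa$.*

*Proof.* By Theorem 3.1 and Lemma 2.6, it suffices to show that $\lambda\kappa'\ge1$ whenever $\lambda$ is critical and $\kappa'>\kappa$.

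For large $N$, take a $(\lambda,N^{-2})$-chain of length $N$ with $\|p_0\|\ge1/2$ and $\max_n\|p_n\|\le1$. By (4.2), there are $v_n\in K^+$ with $\|v_n-y_n^*\|\le2N^{-2}$. Then
$$\Delta(p_n-p_{n+1},v_n)\le3N^{-2},\qquad\|p_n\|\le\lambda\|v_n\|+2\lambda N^{-2}.$$
The sublinearity of $\Delta$ and (2.1) give
$$\|v_0+\dots+v_{m-1}\|\le\kappa'\|p_0-p_m\|+3c/N\quad\text{for }1\le m\le N.$$
Taking $m=N$ and using (ii), we see that $\sum_{n<N}\|v_n\|^s$ is bounded independently of $N$. So we can choose $m=m(N)\in\{1,\dots,N-1\}$ with $\|v_m\|\to0$, and then $\|p_m\|\to0$. By (i),
$$\|p_0\|\le\lambda\|v_0+\dots+v_{m-1}\|+o(1)\le\lambda\kappa'\|p_0\|+o(1).$$
Since $\|p_0\|\ge1/2$, this gives $\lambda\kappa'\ge1$. $\square$

Conditions (i) and (ii) hold with $s=2$ for every self-dual cone in a Hilbert space. This covers the nonnegative orthant, the second-order cone, the semidefinite cone with the Frobenius norm, and their products. The conditions also hold for the positive cones of $L^p$, $1<p<\infty$, and of $C(\Omega)$ with $\Omega$ compact. In finite dimensions, (i) makes $K^+$ pointed and therefore implies (ii).

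In general, (ii) cannot be omitted. Let $X=Y=\ell_1$, let $K$ be the positive cone, and let $T(x)=x+K$, $\bar x=0$. Then $\kappa=1$ and (i) holds. Let $p_n\in\ell_\infty$ have its first $n$ coordinates equal to $-1$ and the others equal to $1$. The vector $y_n^*=p_n-p_{n+1}$ is nonnegative and has norm $2$. Thus (1.2) holds with $\lambda=1/2$, and the threshold is $1/2$.

Narrower cones produce the intermediate values. For a unit vector $e$ in a Euclidean space, let
$$K_\beta=\{y\mid\langle y,e\rangle\ge\|y\|\cos\beta\},\qquad\text{so that}\qquad K_\beta^+=\{v\mid\langle v,e\rangle\ge\|v\|\sin\beta\}.$$
Theorem 4.1 applies when $\pi/4\le\beta<\pi/2$. For smaller angles we have the following result.

**Theorem 4.2.** *Let $X$ be finite-dimensional, let $Y$ be Euclidean of dimension at least two, and let $0<\beta\le\pi/4$. If $T$ satisfies* (A) *and* (4.1) *with $K=K_\beta$, then*
$$\operatorname{thr}T(\bar x)\ge A(\beta)/\kappa,$$
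*where $A(\beta)$ is given by* (1.3). *Equality holds for $X=Y$, $T(x)=x+K_\beta$ and $\bar x=0$.*

*Proof.* Hölder's inequality gives
$$\left(\frac{\sin^2\beta}{(1-z)^2}+\frac{\cos^2\beta}{(1+z)^2}\right)^{1/2}\ge A(\beta)\quad\text{for }0\le z<1, \tag{4.3}$$
with equality when $(1-z)/(1+z)=\tan^{2/3}\beta$. Taking $z=0$ shows that $A(\beta)\le1$.

Let $\lambda=\operatorname{thr}T(\bar x)$, and take the solution of (1.2) provided by Corollary 3.2. By (4.2), $y_n^*\in K_\beta^+$. Since $p_0-p_m\in D^*T(\sum_{n<m}y_n^*)$, we have
$$\sin\beta\sum_{n<m}\|y_n^*\|\le\Big\|\sum_{n<m}y_n^*\Big\|\le\kappa\|p_0-p_m\|.$$
Hence $\sum_n\|y_n^*\|<\infty$ and $p_n\to0$. Put $w_n=\sum_{k\ge n}y_k^*\in K_\beta^+$. Then $w_0\neq0$ and $p_n\in D^*T(w_n)$, so
$$\|w_n\|\le\kappa\|p_n\|\le\kappa\lambda\|y_n^*\|,\qquad y_n^*=w_n-w_{n+1}. \tag{4.4}$$

If $w_n\ne0=w_{n+1}$ for some $n$, then (4.4) gives $\kappa\lambda\ge1\ge A(\beta)$. Otherwise all $w_n$ and all $y_n^*$ are nonzero. Write $w_n=a_ne+b_n$ with $a_n>0$ and $b_n\perp e$. The ratios $\|b_n\|/a_n$ are at most $\cot\beta$. So for every $\delta>0$ there is an $n$ with
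$$\|b_{n+1}\|/a_{n+1}\le\|b_n\|/a_n+\delta.$$
For this $n$, let $z=a_{n+1}/a_n\in(0,1)$, and define $\phi\in[\beta,\pi/2]$ by $\langle y_n^*,e\rangle=\|y_n^*\|\sin\phi$. Then
$$\|y_n^*\|\sin\phi=(1-z)a_n,\qquad\|y_n^*\|\cos\phi\le\|b_n\|+\|b_{n+1}\|\le(1+z)(\|b_n\|+\delta a_n).$$
It follows that
$$(1+\delta)\|w_n\|\ge\|y_n^*\|\left(\frac{\sin^2\phi}{(1-z)^2}+\frac{\cos^2\phi}{(1+z)^2}\right)^{1/2}\ge A(\beta)\|y_n^*\|.$$
The last step uses (4.3) and the fact that the expression in parentheses increases with $\phi$. Comparing with (4.4) and letting $\delta\to0$, we get $\kappa\lambda\ge A(\beta)$.

For $T(x)=x+K_\beta$, we have $\kappa=1$ and $D^*T(y^*)=\{y^*\}$ for $y^*\in K_\beta^+$. Take $z$ giving equality in (4.3) and a unit vector $e'\perp e$. With the convention $0^0=1$, set
$$p_n=z^n\Big(\frac{\sin\beta}{1-z}\,e+(-1)^n\frac{\cos\beta}{1+z}\,e'\Big).$$
Then $y_n^*=p_n-p_{n+1}=z^n(\sin\beta\,e+(-1)^n\cos\beta\,e')$ belongs to $K_\beta^+$, and $\|p_n\|=A(\beta)\|y_n^*\|$. Corollary 3.2 gives the equality. $\square$

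As $\beta$ runs through $(0,\pi/4]$, the number $A(\beta)$ takes every value in $(1/2,1]$. It remains to see when the constant $1/2$ of [1] is exact.

**Proposition 4.3.** *Let $X$ and $Y$ be finite-dimensional and let $T$ satisfy* (A). *Then the following are equivalent:*

(i) *$\operatorname{thr}T(\bar x)=1/(2\kappa)$;*

(ii) *there are $x^*\neq0$ and $y^*$ with $\|y^*\|=\kappa\|x^*\|$, $x^*\in D^*T(y^*)$ and $-x^*\in D^*T(-y^*)$.*

*Proof.* Under (ii), the sequence $p_n=(-1)^nx^*/2$, $y_n^*=(-1)^ny^*$ solves (1.2) with $\lambda=1/(2\kappa)$. This gives (i).

Assume (i), and take the solution of (1.2) provided by Corollary 3.2. Then
$$\|p_n\|\le\frac{\|y_n^*\|}{2\kappa}\le\frac{\|p_n-p_{n+1}\|}2\le\frac{\|p_n\|+\|p_{n+1}\|}2.$$
So $\|p_n\|$ is nondecreasing, and all four quantities have the same positive limit. Choose indices with $n_{j+1}>n_j+1$ such that $(p_{n_j},p_{n_j+1},y_{n_j}^*)$ converges to some $(p,p',y^*)$. Then $x^*=p-p'$ is nonzero, belongs to $D^*T(y^*)$, and satisfies $\|y^*\|=\kappa\|x^*\|$.

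Summing (1.2) over $n_j<n<n_{j+1}$ gives $p_{n_j+1}-p_{n_{j+1}}\in D^*T(w_j)$ for some $w_j$. The $w_j$ are bounded by (2.1), so $-x^*\in D^*T(w)$ for some $w$. Adding the two inclusions, we get $0\in D^*T(y^*+w)$. By (2.1), $w=-y^*$. $\square$

As an illustration, consider the system
$$f_i(x)=0\quad(i\in E),\qquad f_i(x)\le0\quad(i\in I),$$
with finitely many $C^1$ functions on $\mathbb R^d$, and use Euclidean norms. Suppose that $\bar x$ is feasible, that at least one constraint is active there, and that the Mangasarian–Fromovitz condition holds. Then $T(x)=f(x)+\{0\}^E\times\mathbb R_+^I$ satisfies (A).

If there are no equations, Theorem 4.1 gives the threshold $1/\kappa$, which is also the radius of metric regularity of $T$ [5]. If there are equations, the multipliers $y^*$ for which both $y^*$ and $-y^*$ lie in the domain of $D^*T$ are those supported on $E$. By Proposition 4.3, the bound of [1] is then exact precisely when $1/\kappa$ equals the least singular value of the Jacobian of the equations at $\bar x$. Whenever the inequalities increase the modulus of regularity, the threshold is strictly greater than $1/(2\kappa)$.
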